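# Greedy Play in Hide-and-Seek: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang and Liu proved that an evader facing a pursuer who runs the Hedge algorithm does best, over any finite horizon, by always hiding where it is least likely to be searched. We give a short proof of this theorem whose only calculation takes one line. It considers the last non-greedy step of an optimal sequence and exchanges it with the next one. The proof covers every number of locations, every learning parameter and all positive initial weights, and it identifies all optimal policies. The same exchange gives the companion theorems on multi-location pursuit, on the use of a decoy, and on pursuit of an adaptive evader.**

***Index Terms*—pursuit and evasion, Hedge, greedy policy, interchange argument**

## I. Introduction

In repeated hide-and-seek, an evader who knows the pursuer's learning algorithm can steer it. The evader might accept some captures in one location in order to draw the search there, and then hide elsewhere. The main theorem of Wang and Liu [1, Theorem 3] says that against Hedge [2] such a sacrifice never pays, whatever the horizon.

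Work on optimal play against Hedge is of two kinds. The first treats general zero-sum games up to an error term. Assos, Dagan and Daskalakis [3] solve the continuous-time problem and bound its distance from the discrete one. Su and Vlatakis-Gkaragkounis [4] observe that myopic best responses to a no-regret learner are optimal up to a sublinear error. Such estimates do not determine the exact optimum.

The second kind finds exact optima in special games. Besides [1], it includes the loop-rearrangement argument of Gravin, Peres and Sivan [5] for two experts, and the analysis of $2\times2$ games by Guo and Mu [6], where myopic play need not be optimal. Anagnostou and Lambrou show that greedy play is optimal for an adversary who penalizes one option per round, which is the pursuer's problem of Section IV. Their account in [7] argues through a one-dimensional walk for two options.

The closest proof to ours is that of [1], which also exchanges two consecutive steps. It finds the first time at which two visit counts differ by two, and then the next visit to a least-visited location. It lists the pairwise differences of the counts before and after the exchange, and factors a four-term rational expression in powers of the learning parameter.

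Two changes remove this work. First, we start from the *last* non-greedy step. Its successor is greedy by definition, so the pair to exchange is already in hand. Second, we use unnormalized weights in place of differences of counts. All other locations then enter only through the total weight, and the comparison is between two fractions with the same numerator.

Adjacent interchange is itself a classical tool of scheduling [8], and has been applied to Hedge with two experts in [9]. Inequalities like our (2) underlie shortest-job-first rules for scheduling with learning effects [10]. We claim neither device as new, and no result of these papers is used below.

This paper contributes the following:

- A short, self-contained proof of [1, Theorem 3], including uniqueness up to ties, for arbitrary initial weights.
- Proofs of [1, Theorems 5–7] by the same exchange. For multi-location pursuit, the argument in [1] needs the weight cap to stay inactive under greedy play, and ours does not.

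Section II sets up the problem. Section III proves the main theorem and states its two extensions for the evader, whose proofs are in the appendix. Section IV treats the pursuer, and Section V concludes.

## II. System Model and Problem Formulation

### A. System model

The locations form the set $\mathcal C=\{1,\dots,m\}$. At each step $t$ the evader hides in a location $\pi(t)$, and the pursuer searches location $k$ with probability $\alpha_k(t)$. The pursuer then learns $\pi(t)$ and updates its probabilities as follows.

**Hedge**

**Parameter:** $a>1$.

**Initialization:** Positive weights $w_1(1),\dots,w_m(1)$. The standard choice, used in [1], sets them all to $1$.

**Repeat** for $t=1,2,\dots$

1) Search location $k$ with probability $\alpha_k(t)=w_k(t)/W(t)$, where $W(t)=\sum_{l}w_l(t)$.
2) Multiply the weight of $\pi(t)$ by $a$, and keep the other weights.

Put $c=a-1$. A visit to a location of weight $x$ raises the total weight by $cx$.

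### B. Formulation

A policy chooses $\pi(t)$ from the history and private randomness. Over a horizon $T$, the evader's problem is

$$\text{maximize}\quad \mathbb E\Big\{\sum_{t=1}^T\big(1-\alpha_{\pi(t)}(t)\big)\Big\}.\tag{1}$$

The weights depend only on the evader's past choices. Hence the *cost* $J(\pi)=\sum_{t=1}^T\alpha_{\pi(t)}(t)$ is a deterministic function on the finite set $\mathcal C^T$, and the objective in (1) is $T-\mathbb E J(\pi)$. A policy is therefore optimal exactly when its sequence minimizes $J$ with probability one.

A step is *greedy* if it selects a location of least current weight. A sequence is greedy if all its steps are. All greedy sequences have the same cost, since the breaking of ties does not affect the multiset of weights.

TABLE I. NOTATION.

| Symbol | Meaning |
|---|---|
| $m$, $T$ | number of locations, horizon |
| $a$, $c$ | Hedge parameter, $c=a-1$ |
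| $w_k$, $W$ | weight of location $k$, total weight |
| $\alpha_k$ | probability that location $k$ is searched |
| $\pi$, $J(\pi)$ | evader's sequence, its expected number of captures |

## III. Optimal Evasion Against Hedge

### A. Against single-location pursuit

Suppose the evader is about to visit a light location and a heavy one. Whichever visit comes second is cheaper than it would have been, because the first has raised the total weight. The proof shows that the saving is larger when the heavy location is postponed.

**Theorem 1 (cf. [1, Theorem 3]):** For all $m$, $T$, $a>1$ and positive initial weights, a policy is optimal for (1) if and only if its sequence is greedy with probability one.

*Proof:* Let $\pi$ minimize $J$, and suppose that it is not greedy. Let $t$ be its last non-greedy step. At the start of that step, let $W$ be the total weight, $x$ the least weight, and $y>x$ the weight of $\pi(t)$. We have $t<T$, since otherwise selecting a lightest location at $t$ would lower $J$. Step $t$ leaves the least weight equal to $x$, so the greedy step $t+1$ selects another location, of weight $x$.

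Exchange steps $t$ and $t+1$. The weights after the pair are unchanged, so only these two terms of $J$ change. Their sum goes from $\frac yW+\frac{x}{W+cy}$ to $\frac xW+\frac{y}{W+cx}$. This is a strict decrease, because

$$\frac yW-\frac{y}{W+cx}=\frac{cxy}{W(W+cx)}>\frac{cxy}{W(W+cy)}=\frac xW-\frac{x}{W+cy}.\tag{2}$$

This contradiction shows that every minimizer is greedy. A minimizer exists and all greedy sequences have the same cost, so every greedy sequence is a minimizer. ■

With equal initial weights, greedy play visits each location once per round of $m$ steps. For $T=qm+s$ with $0\le s<m$, the optimal cost is thus

$$q\sum_{l=0}^{m-1}\frac1{m+cl}+\sum_{l=0}^{s-1}\frac1{m+cl}.$$

This policy depends on neither $T$ nor $a$. Since it is optimal at every horizon, it also maximizes the limit inferior of the expected average reward. Each of its steps costs between $1/(ma)$ and $1/m$. If $a$ is tuned so that $a\to1$ as $T\to\infty$, as in [1], the optimal average reward therefore tends to $(m-1)/m$. This recovers [1, Theorem 2] without a regret bound.

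### B. Against multi-location pursuit

Suppose the pursuer searches $M<m$ locations at once, using the algorithm Hedge-M of [1]. Given the weights $w$, let $v=v(w)$ solve

$$\sum_{k\in\mathcal C}\min\{1,w_k/v\}=M.\tag{3}$$

The left side equals $m$ for $0<v\le\min_k w_k$, and then decreases continuously and strictly to zero. So the solution is unique and exceeds $\min_kw_k$.

Hedge-M searches location $k$ with marginal probability $\alpha_k=\min\{1,w_k/v\}$. Call $k$ *capped* if $w_k\ge v$ and $\max_l w_l>W/M$. The weight of the evader's location is multiplied by $a$, unless that location is capped, in which case nothing changes.

**Theorem 2 (cf. [1, Theorem 5]):** Against Hedge-M, for all $a>1$ and positive initial weights, greedy play is optimal at every horizon, and hence also for the long-run average reward.

The reason is that (2) is an instance of Jensen's inequality for $1/W$, and the new normalizing factor $1/v(w)$ is again convex and symmetric. The proof in [1] uses the fact that greedy play triggers no cap. From equal weights this holds for the tuned parameter of [1], but it fails when $a(M-1)>m-1$.

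### C. With a decoy

Return to single-location pursuit, with $m\ge2$, and let the evader control a decoy. We take the two to occupy distinct locations, as they do in the policies of [1]. A move is then a pair $(e,d)$ with $e\ne d$. It costs $w_e/W$, and both $w_e$ and $w_d$ are multiplied by $a$. A *greedy decoy* move places the evader in a lightest location and the decoy in a heaviest one.

**Theorem 3 (cf. [1, Theorem 6]):** For all $T$, $a>1$ and positive initial weights, greedy decoy play is optimal for (1).

## IV. Optimal Pursuit Against Hedge

Now let the evader run Hedge. It hides in location $k$ with probability $w_k/W$, and multiplies the weight of every unsearched location by $a$. After rescaling, this amounts to dividing the weight of the searched location by $a$. The pursuer searches one location per step and maximizes the expected number of captures. Its step is greedy if it selects a heaviest location.

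**Theorem 4 (cf. [1, Theorem 7]):** For all $m$, $T$, $a>1$ and positive initial weights, a pursuit policy is optimal if and only if its sequence is greedy with probability one. Greedy pursuit therefore also maximizes the long-run average reward.

*Proof:* The reduction of Section II-B applies unchanged. In this proof put $c=1/a-1\in(-1,0)$. Inequality (2) still holds for weights $x<y$, since now $cxy<0$ and $W+cx>W+cy>0$.

Suppose a maximizing sequence has a last non-greedy step, which selects weight $x$ when the greatest weight is $y>x$. This is not the final step, or it could be improved directly. The next step is greedy and so selects weight $y$. Exchanging the two raises their reward from $\frac xW+\frac y{W+cx}$ to $\frac yW+\frac x{W+cy}$ and changes no other term, a contradiction. ■

## V. Concluding Remark

The proof of Theorem 1 uses two features of Hedge: its updates commute, and its normalizing factor is convex and symmetric in the weights. The location-dependent rewards of [1, Section VI] break the symmetry between locations. We have not addressed that model, for which [1] gives asymptotic results.

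## Appendix: Proofs

Both proofs are by induction on $T$, over all initial weights at once, and the case $T=1$ is immediate. As before, ties do not affect the cost of greedy play. For $T\ge2$, the induction hypothesis lets us follow the first move of an optimal sequence with any greedy continuation. It therefore suffices to find an optimal sequence whose first move is greedy.

*Proof of Theorem 2:* A lightest location has weight below $v$, so it is never capped. An uncapped location $k$ has $w_k\le v$, because $v=W/M$ when $\max_lw_l\le W/M$. It therefore costs $w_k/v$.

By (3), every $S\subseteq\mathcal C$ satisfies $Mv\le|S|v+\sum_{k\notin S}w_k$. Equality holds for $S=\{k:w_k\ge v\}$. This set omits a lightest location, so it has fewer than $M$ elements. Hence

$$v(w)=\min_{|S|<M}\ \frac{\sum_{k\notin S}w_k}{M-|S|}.$$

Thus $v$ is positive, concave and symmetric, and $f=1/v$ is convex and symmetric.

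Take an optimal sequence that is greedy from step 2 on. Suppose it starts at a location $j$ whose weight $y$ exceeds the least weight $x$. Then step 2 selects a location $i\ne j$ of weight $x$.

If $j$ is capped, step 1 costs $1$ and changes nothing. Delete it and append an arbitrary final step, which costs at most $1$. The resulting sequence is optimal and starts greedily.

If $j$ is not capped, exchange the first two steps. Since $x<v$, the visit to $i$ strictly raises the left side of (3) at the old value of $v$. The new threshold therefore exceeds $v\ge y$, and $j$ is still uncapped. So both orders lead to the same weights.

Write $f$ as a function of $(w_i,w_j)$ alone. The point $(ax,y)$ lies on the segment between $(x,y+cx)$ and $(y+cx,x)$. Also $y+cx=(1-\frac xy)\,y+\frac xy\,ay$. Symmetry and convexity give

$$f(ax,y)\le f(x,y+cx)\le\Big(1-\frac xy\Big)f(x,y)+\frac xy\,f(x,ay).$$

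Multiplying by $y$ and rearranging, we get

$$xf(x,y)+yf(ax,y)\le yf(x,y)+xf(x,ay).$$

The two sides are the costs of the first two steps after and before the exchange. So the new sequence is optimal and starts greedily. ■

*Proof of Theorem 3:* A heaviest location that holds the decoy remains heaviest. A greedy decoy continuation may therefore keep the decoy in any one currently heaviest location throughout.

Let $(e,d)$ be the first move of an optimal sequence. The move $(d,e)$ leads to the same weights, so $w_e\le w_d$.

We first show that $d$ may be taken heaviest. Suppose $w_d<w_h$ with $h$ heaviest, so that $h\ne e$. After the move $(e,d)$, locations $d$ and $h$ carry the weights $aw_d$ and $w_h$. Call the larger $p$ and the smaller $q$. Then $p$ is a greatest weight overall. After the move $(e,h)$, which has the same cost, these locations instead carry $aw_h=\rho p$ and $w_d=q/\rho$, where $\rho=aw_h/p\ge1$. All other weights agree.

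From the first state, take an optimal continuation that keeps the decoy at the location of $p$. Play the same continuation from the second state, relabeling so that $\rho p$ corresponds to $p$ and $q/\rho$ to $q$. At each later step, two weights $P\ge Q$ are replaced by $\rho P$ and $Q/\rho$. The total weight increases by $(\rho-1)(P-Q/\rho)\ge0$. The weight at the evader's location does not increase, since the decoy occupies the location of $P$. No step costs more, so $(e,h)$ is also an optimal first move.

We may thus assume that $d$ is heaviest, that the decoy stays there, and that the evader is greedy from step 2 on. Suppose $y=w_e$ exceeds the least weight $x$. The evader's second location then has weight $x$. Exchange its first two locations, and put $W'=W+cw_d$. Only the first two terms of the cost change, and their sum goes from $\frac yW+\frac x{W'+cy}$ to $\frac xW+\frac y{W'+cx}$. By (2) with $W'$ in place of $W$,

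$$\frac y{W'+cx}-\frac x{W'+cy}<\frac{y-x}{W'}<\frac{y-x}{W}.$$

The cost strictly decreases, a contradiction. Hence $e$ is lightest, and $(e,d)$ is a greedy decoy move. ■
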